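# Complete Smoothing for Probabilistic Programming via Random Accuracy Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the conditionals of a probabilistic program removes the bias of the reparameterisation gradient estimator, but it changes the objective. Khajwal, Ong and Wagner proved that the smoothed objective converges uniformly to the original one for recursion-free programs accepted by a type system for guards. They also observed that continuity of the objective is necessary. We show that continuity is sufficient once the sigmoid is shifted and its accuracy coefficient is drawn at random, from distributions which do not depend on the program. The result holds on compact semialgebraic parameter spaces under uniform integrability. It places no restriction on guards, and it covers higher-order recursion which terminates uniformly. We characterise the distributions that work, and we obtain matching upper and lower error bounds for polynomial programs.

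## 1 Introduction

In probabilistic programming, a statistical model is a program and inference is the job of the language implementation. Variational inference reduces this job to optimising an expectation
$$F(\theta)=\mathbb E_s\big[[\![M]\!](\theta,s)\big],$$
where $[\![M]\!](\theta,s)$ is the value of a program $M$ on parameters $\theta$ and random samples $s$. The reparameterisation estimator differentiates $[\![M]\!]$ for fixed $s$. It overlooks the jumps caused by conditionals and is therefore biased [9].

**Smoothing.** Khajwal, Ong and Wagner [8] interpret a conditional as a convex combination of its branches. The weights come from a sigmoid $\sigma_\eta$ with *accuracy coefficient* $\eta$. Their main theorem [8, Theorem 1] says that, given moment bounds, the resulting objective $F_\eta$ converges uniformly to $F$ as $\eta\searrow0$ whenever $M$ is typable in a system $\vdash_{\rm unif}$.

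That system rejects guards such as $\theta$, $\theta\cdot s$ and $s\cdot s-s$, as well as constant guards. In particular it rejects the usual program for $|\theta|$. The language has no recursion either. Supporting more programs, especially recursive ones, is the first open direction listed in [8].

There is an evident limit to any such extension, noted in [8, Sect. 5]: a uniform limit of continuous functions is continuous. We call a smoothing method *complete* if it converges uniformly whenever $F$ is continuous.

**Incompleteness of a Single Accuracy Coefficient.** A better type system cannot achieve completeness, because the smoothing itself fails on some very simple programs.

*Example 1.* For $\theta\in[-1,1]$ consider
$$M_0\equiv\mathbf{if}\ 0<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1,$$
$$M_1\equiv\mathbf{if}\ \theta<0\ \mathbf{then}\ (\mathbf{if}\ \theta<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1)\ \mathbf{else}\ 0 .$$
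They denote the constants $1$ and $0$. A symmetric sigmoid turns $M_0$ into $1/2$ for every $\eta$. The smoothing of $M_1$ is $(1-\sigma_\eta(\theta))\,\sigma_\eta(\theta)$, which equals $1/4$ wherever $\sigma_\eta$ crosses $1/2$. Hence no continuous approximation of the step function gives uniform convergence for $M_1$.

### Informal Approach

We make two changes. First, we shift the sigmoid to the left, so that a guard equal to $0$ selects the correct branch. This repairs $M_0$. Second, we draw $\eta$ at random. For $M_1$ the spurious bump then moves with $\eta$ and is averaged away. It suffices to use the means
$$\frac1k\sum_{j=1}^k F_{\eta_j},\qquad \eta_j=2^{-2^j}.\tag{1}$$
One estimate of (1), or of its gradient, still takes one run of a smoothed program.

The general reason for convergence is *backward stability*. Fix $\theta$. For all but boundedly many $j$, each guard is, with high probability, either far smaller or far larger in magnitude than $\eta_j$. The Łojasiewicz inequality then supplies a nearby parameter $\theta'$ at which all the small guards vanish identically. The smoothed program at $\theta$ behaves like the *original* program at $\theta'$. Since $\theta'$ does not depend on the samples, continuity of the expectation is all that is needed.

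### Contributions

1. We extend the smoothed semantics to higher-order recursion and prove backward stability for arbitrary guards (Theorem 1).
2. Our main result is completeness (Theorem 2): under the assumptions of Section 4, **the means (1) converge uniformly to $F$ if and only if $F$ is continuous.**
3. We identify a class of programs which need no randomisation (Theorem 3). It includes recursive programs and all programs typable in $\vdash_{\rm unif}$, and we recover the theorem of [8] as a special case. For recursion-free reparameterised programs, derivatives converge as well, without guard safety.
4. We characterise the complete ways of drawing $\eta$ (Theorem 4) and determine their worst-case error for polynomial programs (Theorem 5).

*Outline.* Sections 2 and 3 define the language and its smoothing. Section 4 proves completeness, Section 5 treats deterministic coefficients, and Section 6 addresses optimality. Related work follows in Section 7. Two proofs are deferred to the appendices.

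*Notation.* We write $[\phi]$ for the Iverson bracket and $\|\cdot\|$ for the supremum norm on the parameter space. Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ refer to the samples $s$.

## 2 A Programming Language with Recursion

### 2.1 Syntax

We add recursive functions to the terms of [8]:
$$\begin{aligned}M::={}&x\mid\theta_i\mid r\mid +\mid\cdot\mid-\mid{}^{-1}\mid\exp\mid\log\mid\mathbf{sample}_{\mathcal D}\\&\mid\mathbf{if}\ M<0\ \mathbf{then}\ M\ \mathbf{else}\ M\mid\lambda x.M\mid M\,M\mid\mathbf{fix}\,f\,x.M\end{aligned}$$
Here $r\in\mathbb R$, and $\mathcal D$ is a distribution on $\mathbb R$ with a density. Terms are simply typed over the base types $R$ and $R_{>0}$, the latter being a subtype of the former. Inverse and logarithm require positive arguments. The term $\mathbf{fix}\,f\,x.M$ has type $\tau\to\tau'$ if $M:\tau'$ under $f:\tau\to\tau'$ and $x:\tau$.

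A *program* is a term of type $R$ whose only free names are the parameters $\theta_1,\dots,\theta_m$. Their types determine an open set $\Pi\subseteq\mathbb R^m$, a product of copies of $\mathbb R$ and $\mathbb R_{>0}$. We fix a non-empty compact parameter space $\Theta\subseteq\Pi$.

### 2.2 Denotational Value Semantics

We name samples by their position in the computation, as in [15]. For each *address* $a\in\{0,1,2\}^*$ and each $\mathcal D$ in the program, let $s_{a,\mathcal D}\sim\mathcal D$ be an independent *seed*. We write $s$ for the family of all seeds.

An *expression* is a finite, well-typed, first-order term built from constants, parameters, seeds, primitives, conditionals and a constant $\bot:R_{>0}$. Its value $[\![e]\!](\theta,s)$ is the obvious one, with $\bot$ read as $1$. We write $e\sqsubseteq e'$ if $e'$ results from replacing some occurrences of $\bot$ in $e$ by expressions.

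Evaluation at $(\theta,s)$ *visits* the root, the arguments of each visited primitive, and the guard and the selected branch of each visited conditional. It *halts* if it visits no $\bot$. In that case every $e'\sqsupseteq e$ halts with the same value.

To unfold a program to depth $n$, interpret each base type as its poset of expressions. Interpret $\tau\to\tau'$ as the monotone maps which take an element of $\tau$ and an address to an element of $\tau'$. Variables are looked up in an environment $\gamma$. Constants, parameters and primitives build expressions. The remaining clauses are
$$\begin{aligned}
\langle\mathbf{sample}_{\mathcal D}\rangle_n(\gamma,a)&=s_{a,\mathcal D}\\
\langle\lambda x.M\rangle_n(\gamma,a)&=\big((v,a')\mapsto\langle M\rangle_n(\gamma[x\mapsto v],a')\big)\\
\langle M\,M'\rangle_n(\gamma,a)&=\langle M\rangle_n(\gamma,a0)\big(\langle M'\rangle_n(\gamma,a1),a2\big)\\
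\langle\mathbf{if}\ L<0\ \mathbf{then}\ M\ \mathbf{else}\ M'\rangle_n(\gamma,a)&=\mathrm{if}\big(\langle L\rangle_n(\gamma,a0),\langle M\rangle_n(\gamma,a1),\langle M'\rangle_n(\gamma,a2)\big)\\
\langle\mathbf{fix}\,f\,x.M\rangle_n(\gamma,a)&=\Phi^n(\bot),
\end{aligned}$$
where $\Phi(h)=\langle\lambda x.M\rangle_n(\gamma[f\mapsto h],a)$. At function types, $\mathrm{if}$ and $\bot$ are defined pointwise.

At the empty address, a program $M$ thus yields an expression $e_n$. All clauses are monotone, so $e_0\sqsubseteq e_1\sqsubseteq\cdots$ by induction on the typing derivation. Let $T(\theta,s)$ be the least $n$ for which $e_n$ halts. We define
$$[\![M]\!](\theta,s)=[\![e_{T(\theta,s)}]\!](\theta,s),$$
and $[\![M]\!](\theta,s)=0$ if $T(\theta,s)=\infty$. In operational terms, $T$ is bounded by the number of calls to recursive functions in a call-by-value run.

Without $\mathbf{fix}$, the expression $e_n$ does not depend on $n$, and $T=0$. For the terms of [8], the clauses above are theirs with expressions in place of numbers and addresses in place of trace positions. The two value semantics therefore agree up to renaming the samples.

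A *resolution* of an expression replaces every conditional by one of its branches. If $d$ seeds occur, a resolution denotes a real-analytic function on $\Pi\times\mathbb R^d$, because typing keeps the arguments of ${}^{-1}$ and $\log$ positive. Let $G(e)$ be the finite set of resolutions of guards in $e$. The value of any guard of $e$ at $(\theta,s)$ is $g(\theta,s)$ for some $g\in G(e)$.

### 2.3 Problem Statement

We only consider programs which terminate almost surely for each $\theta\in\Theta$. The *objective* is $F(\theta)=\mathbb E[[\![M]\!](\theta,s)]$. We wish to approximate it, uniformly on $\Theta$, by expectations of programs which are smooth in $\theta$.

## 3 One-Sided Smoothed Value Semantics

For $\eta\in(0,\frac12]$ let $\sigma_\eta:\mathbb R\to[0,1]$ be smooth. The smoothed value $[\![e]\!]_\eta$ differs from $[\![e]\!]$ in one clause:
$$[\![\mathrm{if}(l,v,w)]\!]_\eta=\big(1-\sigma_\eta([\![l]\!]_\eta)\big)\,[\![v]\!]_\eta+\sigma_\eta([\![l]\!]_\eta)\,[\![w]\!]_\eta .$$
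For symmetric sigmoids, that is, when $\sigma_\eta(-x)=1-\sigma_\eta(x)$, this is the clause of [8].

Fix any unfolding depths $N(\eta)\in\mathbb N$ with $N(\eta)\to\infty$ as $\eta\searrow0$. We take $\sigma_\eta$ and $N(\eta)$ to be measurable in $\eta$, and put
$$[\![M]\!]_\eta=[\![e_{N(\eta)}]\!]_\eta,\qquad F_\eta(\theta)=\mathbb E\big[[\![M]\!]_\eta(\theta,s)\big].$$
Each $[\![M]\!]_\eta$ is a smooth function of $\theta$ and finitely many seeds.

**Assumption 1 (One-sidedness).** The *leak*
$$\lambda(\eta)=\max\Big\{\sup_{x\le-2\eta}\sigma_\eta(x),\ \sup_{x\ge-\eta/2}\big(1-\sigma_\eta(x)\big)\Big\}$$
is $o(\eta)$. If $M$ contains $\mathbf{fix}$, the leak is $0$.

For the logistic function $\sigma$, the choice $\sigma_\eta(x)=\sigma((x+\eta)/\eta^2)$ has leak at most $e^{-1/(2\eta)}$. It amounts to adding $\eta$ to every guard and then applying the smoothing of [8] with coefficient $\eta^2$. Leak $0$ is achieved by $\sigma_\eta(x)=\psi(x/\eta)$, where $\psi$ is a smooth step equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-\frac12,\infty)$.

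The next lemma compares a smoothed run with an exact run at a *different* parameter. It does not use Assumption 1. We write $s\in B$ when the seeds occurring in the expression lie in $B$.

**Lemma 1 (Tracking).** *For every expression $e$ and compact $B\subseteq\mathbb R^d$ there is $C\ge1$ with the following property. Let $\theta,\theta'\in\Theta$, $s\in B$, $b>0$ and $\lambda\geq0$, and put $\Delta=|\theta-\theta'|+\lambda$. Suppose that $C\Delta\le b$, and that*
$$|\sigma_\eta(x)-[y\ge0]|\le\lambda$$
*whenever $y$ is the value of a guard visited at $(\theta',s)$ and $|x-y|\le b$. Then:*

1. *$|[\![e]\!]_\eta(\theta,s)-[\![e]\!](\theta',s)|\le C\Delta$.*
2. *If $\lambda=0$ and $e$ halts at $(\theta',s)$, then $[\![e']\!]_\eta(\theta,s)=[\![e]\!]_\eta(\theta,s)$ for all $e'\sqsupseteq e$.*

*Proof.* For each subexpression $u$ we choose a compact interval $I_u$ containing all its exact and smoothed values on $\Theta\times B$. For a leaf, take the convex hull of its range. For a primitive, take the image of the intervals of its arguments. For $u=\mathrm{if}(l,v,w)$, take the convex hull of $I_v\cup I_w$. If $u:R_{>0}$, then $I_u\subseteq\mathbb R_{>0}$. Hence every primitive is Lipschitz on the intervals of its arguments.

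Put $C_u=1$ at leaves. At a primitive, let $C_u$ be its Lipschitz constant times the sum of the constants of its arguments. At $u=\mathrm{if}(l,v,w)$, put $C_u=\max(C_v,C_w)+|I_u|$. Let $C=\max_uC_u$.

We show by induction that $|[\![u]\!]_\eta(\theta,s)-[\![u]\!](\theta',s)|\le C_u\Delta$ for every $u$ visited at $(\theta',s)$. Leaves and primitives are immediate. At a visited conditional, the error in the guard is at most $C\Delta\le b$. So the unselected branch has weight at most $\lambda$, and the error is at most $\max(C_v,C_w)\Delta+\lambda|I_u|\le C_u\Delta$. This proves the first claim.

For the second, every $\bot$ lies in the unselected branch of a visited conditional, and these branches have weight $0$. By the same induction, changing them does not affect the smoothed value of any visited subexpression. ∎

**Corollary 1.** *Let $C$ be the constant for $e_n$ and $B$. Suppose that $N(\eta)\ge n$, $C(|\theta-\theta'|+\lambda(\eta))\le\eta/2$, $s\in B$ and $T(\theta',s)\le n$. If no guard visited at $(\theta',s)$ has its value in $(-3\eta,0)$, then*
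$$|[\![M]\!]_\eta(\theta,s)-[\![M]\!](\theta',s)|\le\eta/2 .$$
*In particular, $[\![M]\!]_\eta(\theta,s)\to[\![M]\!](\theta,s)$ whenever $T(\theta,s)<\infty$.*

*Proof.* Apply Lemma 1 with $b=\eta/2$ and $\lambda=\lambda(\eta)$. If $M$ is recursive, its second part lets us pass from $e_n$ to $e_{N(\eta)}$. For the last claim take $\theta'=\theta$. Finitely many guards are visited, so their values avoid $(-3\eta,0)$ for small $\eta$. ∎

Finally, we randomise the accuracy coefficient. For a distribution $\nu$ on $(0,\frac12]$ put $F_\nu=\mathbb E_{\eta\sim\nu}[F_\eta]$.

**Definition 1.** A *band* is an interval $[a^2,a]$ with $0<a<1$. Let $Q(\nu)$ be the supremum of the $\nu$-measures of bands. A *schedule* is a sequence $(\nu_k)$ under which $\eta\to0$ in probability. It is *diffuse* if $Q(\nu_k)\to0$.

A band contains at most two of the numbers $\eta_j=2^{-2^j}$. So the schedule in (1) is diffuse, with $Q(\nu_k)\le2/k$.

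For finitely supported $\nu$ and the shifted logistic function, $F_\nu$ is a finite convex combination of smoothed objectives in the sense of [8]. Unbiasedness, Lipschitz smoothness and bounded variance are preserved by such combinations. The guarantees for stochastic gradient descent in [8, Sect. 4] therefore carry over to $F_\nu$, for the programs covered there.

## 4 Uniform Convergence

Throughout this section we assume:

**Assumption 2.** The set $\Theta$ is semialgebraic, and $M$ terminates *uniformly*: $\sup_{\theta\in\Theta}\mathbb P(T(\theta,s)>n)\to0$ as $n\to\infty$.

Statements about expectations also need the following condition.

**(UI)** The family $\{[\![M]\!]_\eta(\theta,\cdot):\theta\in\Theta,\ 0<\eta\le\frac12\}$ is uniformly integrable.

*Discussion of Restrictions.* Boxes, balls and polytopes are semialgebraic. Uniform termination is vacuous without recursion. By Markov's inequality it holds whenever $\mathbb E[T(\theta,s)]$ is bounded on $\Theta$. Section 6 shows that it cannot be omitted.

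Condition (UI) follows from second moments bounded uniformly in $\theta$ and $\eta$, and the proof in [8] also relies on a uniform second-moment bound. It holds for recursion-free polynomial programs whose distributions have finite moments, since their smoothed values are bounded by one polynomial in the seeds. It also holds for tail-recursive loops returning $0$ or $1$.

### 4.1 Small Values of Guards

For $Z\subseteq\Theta$ let $D(\theta,Z)=\min\{\frac12,\operatorname{dist}(\theta,Z)\}$, with $D(\theta,\emptyset)=\frac12$. We use the Łojasiewicz inequality [2, Theorem 6.4] in the following form.

**(Ł)** *If $h$ is real-analytic on $\Pi$ and $Z=\{\theta\in\Theta:h(\theta)=0\}$, then there is an integer $K\geq 1$ such that $|h(\theta)|\ge D(\theta,Z)^K$ on $\Theta$.*

Since $D\le\frac12$, the usual multiplicative constant has been absorbed into $K$, and $K$ may always be increased.

For $g$ analytic on $\Pi\times\mathbb R^d$ define
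$$Z_g=\{\theta\in\Theta: g(\theta,s)=0\text{ for all }s\in\mathbb R^d\}.$$
Away from $Z_g$, the function $g$ is unlikely to be small, uniformly in $\theta$ (see Appendix A for the proof):

**Lemma 2.** *The set $Z_g$ is the zero set in $\Theta$ of a non-negative analytic function $h_g$ on $\Pi$. Moreover, for every $\delta>0$ there is an integer $K\geq 1$ such that*
$$\mathbb P\big(|g(\theta,s)|<D(\theta,Z_g)^K\big)\le\delta\qquad\text{for all }\theta\in\Theta.$$

Guards which nearly vanish can be made to vanish simultaneously:

**Lemma 3 (Rounding).** *For every finite set $G$ of such functions there is an integer $L\geq1$ with the following property. If $\theta\in\Theta$ and $0<t\le\frac14$, then some $\theta'\in\Theta$ with $|\theta-\theta'|\le t$ lies in $Z_g$ for all $g\in G$ with $D(\theta,Z_g)\le t^L$.*

*Proof.* For non-empty $S\subseteq G$, the function $h_S=\sum_{g\in S}h_g$ has zero set $Z_S=\bigcap_{g\in S}Z_g$. Choose one exponent $K$ in (Ł) for all $S$. Let $c$ be the sum of the Lipschitz constants of the $h_g$ on $\Theta$, and choose $L\geq K$ with $4^{L-K}\ge c$.

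Now let $S=\{g\in G:D(\theta,Z_g)\le t^L\}$. If $S$ is empty, take $\theta'=\theta$. Otherwise
$$D(\theta,Z_S)^K\le h_S(\theta)\le c\,t^L\le t^K .$$
As $t<\frac12$, the compact set $Z_S$ is non-empty and has a point within distance $t$ of $\theta$. ∎

### 4.2 Backward Stability

The following theorem assumes neither continuity nor integrability.

**Theorem 1 (Backward Stability).** *For every $\delta>0$ there is $J\in\mathbb N$ such that for every $\theta\in\Theta$ there is a union $X_\theta$ of at most $J$ bands with the following property. If $\eta\in(0,\frac12]\setminus X_\theta$, then $\eta\le\delta$, and some $\theta'\in\Theta$ satisfies*
$$|\theta-\theta'|\le\eta^2\qquad\text{and}\qquad\mathbb P\big(|[\![M]\!]_\eta(\theta,s)-[\![M]\!](\theta',s)|>\eta\big)\le\delta .$$

*Proof.* We first fix constants which do not depend on $\theta$.

- Choose $n$ with $\sup_\theta\mathbb P(T(\theta,s)>n)\le\delta/3$, and put $G=G(e_n)$.
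- Choose a compact $B$ for the seeds of $e_n$ with $\mathbb P(s\notin B)\le\delta/3$. Let $C$ be given by Lemma 1.
- Choose $K$ so that Lemma 2 holds for every $g\in G$ with failure probability $\delta/(3|G|)$. Let $L$ be given by Lemma 3. If $G$ is empty, put $K=L=1$.
- Choose $0<\eta_0\le\min(\delta,\frac12)$ so that every $\eta\le\eta_0$ satisfies
$$N(\eta)\ge n,\qquad C(\eta^2+\lambda(\eta))\le\eta/2,\qquad(\eta^{1/(2K)}-\eta^2)^K\ge3\eta.\tag{2}$$

The last inequality holds for small $\eta$ because its left side is asymptotic to $\sqrt\eta$.

Call $\eta$ *exceptional* for $\theta$ if $\eta>\eta_0$, or if some $g\in G$ satisfies
$$\eta^{2L}<D(\theta,Z_g)<\eta^{1/(2K)}.\tag{3}$$
With $x=D(\theta,Z_g)$, condition (3) says that $x^{2K}<\eta<x^{1/(2L)}$. This interval is covered by $\lceil\log_2(4KL)\rceil$ bands, whatever $x$ is. The interval $(\eta_0,\frac12]$ is covered by finitely many bands too. So the exceptional $\eta$ lie in a union $X_\theta$ of at most $J$ bands, with $J$ independent of $\theta$.

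Let $\eta\notin X_\theta$, and take $\theta'$ from Lemma 3 with $t=\eta^2$. Since (3) fails, each $g\in G$ falls into one of two cases.

- If $D(\theta,Z_g)\le\eta^{2L}$, then $g(\theta',s)=0$ for all $s$.
- If $D(\theta,Z_g)\ge\eta^{1/(2K)}$, then $D(\theta',Z_g)\ge\eta^{1/(2K)}-\eta^2$. By Lemma 2 and (2), $|g(\theta',s)|\ge3\eta$ except with probability at most $\delta/(3|G|)$.

Hence, with probability at least $1-\delta$, we have $s\in B$, $T(\theta',s)\le n$, and $g(\theta',s)\notin(-3\eta,0)$ for all $g\in G$. On this event Corollary 1 applies, by (2). ∎

### 4.3 Completeness

Convergence in probability is metrised by $\rho(X,Y)=\mathbb E[\min(1,|X-Y|)]$. We can now prove our main result.

**Theorem 2 (Completeness).** *Let Assumptions 1 and 2 hold, and let $(\nu_k)$ be a diffuse schedule.*

1. *We have*
$$\sup_{\theta\in\Theta}\ \mathbb E_{\eta\sim\nu_k}\Big[\rho\big([\![M]\!]_\eta(\theta,\cdot),[\![M]\!](\theta,\cdot)\big)\Big]\to0$$
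*if and only if $\theta\mapsto[\![M]\!](\theta,\cdot)$ is continuous in probability on $\Theta$.*
2. *Under (UI), $F_{\nu_k}\to F$ uniformly on $\Theta$ if and only if $F$ is continuous on $\Theta$.*

*Proof.* We begin with the second part. By Corollary 1 and Fatou's lemma, the family in (UI) stays uniformly integrable when the variables $[\![M]\!](\theta,\cdot)$ are added. Let $u(\delta)$ be the supremum of $\mathbb E[|Y|\cdot[s\in A]]$ over members $Y$ of the enlarged family and events $A$ of probability at most $\delta$. Then $u(1)<\infty$, and $u(\delta)\to0$ as $\delta\to0$.

Suppose $F$ is continuous, with modulus of continuity $\omega$ on $\Theta$. Fix $\delta>0$. For $\eta\notin X_\theta$, Theorem 1 gives
$$|F_\eta(\theta)-F(\theta)|\le|F_\eta(\theta)-F(\theta')|+\omega(\delta)\le\delta+2u(\delta)+\omega(\delta).$$
For $\eta\in X_\theta$ the difference is at most $2u(1)$, and $\nu_k(X_\theta)\le JQ(\nu_k)$. Thus
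$$\|F_{\nu_k}-F\|\le\delta+2u(\delta)+\omega(\delta)+2u(1)\,J\,Q(\nu_k).$$
Let $k\to\infty$ and then $\delta\to0$.

Conversely, $[\![M]\!]_\eta(\theta,s)$ is continuous in $\theta$. By (UI) and Vitali's theorem each $F_\eta$ is continuous, and by bounded convergence so is each $F_{\nu_k}$. Any uniform limit is therefore continuous.

For the first part, suppose $\theta\mapsto[\![M]\!](\theta,\cdot)$ has modulus of continuity $\omega'$ with respect to $\rho$. The same splitting bounds the supremum by $2\delta+\omega'(\delta)+JQ(\nu_k)$, which proves convergence.

Conversely, let $\epsilon_k\to0$ be the supremum. For $\theta,\theta_0\in\Theta$,
$$\rho\big([\![M]\!](\theta,\cdot),[\![M]\!](\theta_0,\cdot)\big)\le2\epsilon_k+\mathbb E_{\eta\sim\nu_k}\Big[\rho\big([\![M]\!]_\eta(\theta,\cdot),[\![M]\!]_\eta(\theta_0,\cdot)\big)\Big].$$
For fixed $k$, the last term tends to $0$ as $\theta\to\theta_0$, by bounded convergence. ∎

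The second part also covers objectives which are continuous only through cancellation. An example is $\mathbf{if}\ \theta<0\ \mathbf{then}\ s\ \mathbf{else}\ {-s}$ with $s$ standard normal.

*Remark 1.* If only the exact values $[\![M]\!](\theta,\cdot)$ are uniformly integrable, one can clip the output. Let $c_H$ be smooth, $1$-Lipschitz, bounded, and equal to the identity on $[-H,H]$. For continuous $F$ and fixed $H$, the proof above gives
$$\limsup_{k}\ \big\|\mathbb E_{\eta\sim\nu_k,s}[c_H([\![M]\!]_\eta)]-F\big\|\le2\sup_\theta\mathbb E\big[|[\![M]\!]|\cdot[|[\![M]\!]|>H]\big].$$
The right side tends to $0$ as $H\to\infty$. So uniform convergence holds for clipping levels $H_k$ which grow slowly enough.

## 5 When a Single Accuracy Coefficient Suffices

In this section we drop Assumption 2. A *tie* at $(\theta,s)$ is a visited guard of $e_{T(\theta,s)}$ with value $0$. It is *persistent* if the resolution selected for it vanishes on all of $\Theta\times\mathbb R^d$.

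**Definition 2.** A program is *regular* if, for every $\theta\in\Theta$, almost surely it terminates and all its ties are persistent.

*Example 2.* Suppose the guards of an almost surely terminating program access parameters and seeds only through location-scale samples $\mu+\varsigma s$ with $\varsigma>0$, one for each seed. Every resolution of a guard is then an analytic function of finitely many variables which have a joint density. It is either identically zero or almost surely non-zero. So the program is regular, even if its guards share samples, are constant, or test loop counters.

Following [8], we say that $[\![M]\!]_\eta\to[\![M]\!]$ *uniformly almost uniformly* (u.a.u.) if for every $\delta>0$ there is $\eta_0>0$ with the following property. For each $\theta\in\Theta$ there is an event of probability greater than $1-\delta$ on which $|[\![M]\!]_\eta(\theta,s)-[\![M]\!](\theta,s)|<\delta$ for all $\eta<\eta_0$.

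**Theorem 3.** *Let $\Theta$ be compact and $M$ regular. Then $M$ terminates uniformly and $[\![M]\!]_\eta\to[\![M]\!]$ u.a.u. Under (UI), $F_\eta\to F$ uniformly.*

*If $M$ is recursion-free and, for each $\theta$, almost surely has no ties, then Assumption 1 can be replaced by the condition of [8]: $\sigma_\eta(x)\to[x\geq0]$ uniformly outside every neighbourhood of $0$.*

*Proof.* Fix $\delta>0$ and $\theta_0\in\Theta$. By regularity there are $n$, a compact $B$ and $\kappa>0$ such that the following event $A$ has probability greater than $1-\delta$: $s\in B$, $T(\theta_0,s)\le n$, and each visited guard is a persistent tie or has absolute value at least $2\kappa$.

The functions in $G(e_n)$ are uniformly continuous on $\Theta\times B$. So $\theta_0$ has a neighbourhood $V$ in $\Theta$ such that $|g(\theta,s)-g(\theta_0,s)|\le\kappa$ for all $g\in G(e_n)$, $\theta\in V$ and $s\in B$.

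Let $\theta\in V$ and $s\in A$. By induction on visited subexpressions, evaluation at $(\theta,s)$ selects the same branches as at $(\theta_0,s)$. Hence $T(\theta,s)\le n$, and each visited guard is $0$ or has absolute value at least $\kappa$. Corollary 1 with $\theta'=\theta$ bounds the error by $\eta/2$ on $V\times A$, for all sufficiently small $\eta$. Covering $\Theta$ by finitely many such $V$ proves uniform termination and u.a.u. convergence.

For the variant without ties, use Lemma 1 in place of Corollary 1, with $b=\kappa/2$ and $\lambda=\sup_{|x|\ge\kappa/2}|\sigma_\eta(x)-[x\ge0]|$. The error is at most $C\lambda$, which tends to $0$.

In both cases (UI) gives $\|F_\eta-F\|\le\delta+2u(\delta)$ for small $\eta$, with $u$ as in the proof of Theorem 2. ∎

The system $\vdash_{\rm unif}$ ensures that every guard is almost surely non-zero for each $\theta$ [8, Sect. 5.2]. It treats reparameterisation transforms as smooth primitives, which is harmless here: the proofs of Lemma 1 and Theorem 3 only need primitives to be continuously differentiable. Thus the variant without ties contains [8, Theorem 1], with the same sigmoids and with moment bounds read uniformly in $\eta$, as in its proof.

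One-sidedness also removes guard safety from the convergence of gradients, which was proved for safe guards in [14].

**Corollary 2.** *Let $M$ be recursion-free. Suppose its expression arises from a parameter-free expression $\hat e(z)$ by a conditional-free substitution $z=\phi_\theta(s)$, where $z$ has density $q_\theta$. Suppose $q_\theta(z)$ is $C^r$ in $\theta$ on an open set $O\supseteq\Theta$, and*
$$\sup_\eta|[\![\hat e]\!]_\eta(z)|\cdot\sup_{\theta\in O}|\partial_\theta^\alpha q_\theta(z)|$$
*has an integrable majorant for each $|\alpha|\le r$. Then $\|\partial^\alpha F_\eta-\partial^\alpha F\|\to0$ for all $|\alpha|\le r$.*

*Proof.* By Corollary 1, $[\![\hat e]\!]_\eta\to[\![\hat e]\!]$ pointwise. Differentiating under the integral bounds the norm by $\int|[\![\hat e]\!]_\eta-[\![\hat e]\!]|\,\sup_\theta|\partial_\theta^\alpha q_\theta|\,dz$. This tends to $0$ by dominated convergence. ∎

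For polynomial $\hat e$ and Gaussian location-scale families, the hypothesis holds for every $r$.

## 6 Optimality and Rates

Diffuseness is exactly the condition a schedule needs, and one program detects it. On $\Theta=[-1,1]$ let
$$M_*\equiv\mathbf{if}\ \theta<0\ \mathbf{then}\ (\mathbf{if}\ \theta^3<0\ \mathbf{then}\ 0\ \mathbf{else}\ 1)\ \mathbf{else}\ 0 .$$
Its objective is identically $0$.

**Theorem 4.** *Under Assumption 1, the following are equivalent for a schedule $(\nu_k)$:*

- *(a) it is diffuse;*
- *(b) $\|F_{\nu_k}-F\|\to0$ for every program with continuous objective which satisfies Assumption 2 and (UI);*
- *(c) $\|F_{\nu_k}-F\|\to0$ for $M_*$.*

*Moreover, there is $a_0>0$ such that $M_*$ satisfies $\|F_\nu-F\|\ge Q(\nu)/2$ for every $\nu$ supported in $(0,a_0]$.*

*Proof.* Theorem 2 shows that (a) implies (b), and (c) is a special case of (b).

Choose $a_0\le\frac1{16}$ with $\lambda(\eta)\le\frac14$ for $\eta\le a_0$. Let $a\le a_0$ and $\theta=-2a$. For $\eta\in[a^2,a]$ we have $\theta\le-2\eta$ and $\theta^3\ge-a^2/2\ge-\eta/2$. Hence
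$$F_\eta(\theta)=(1-\sigma_\eta(\theta))\,\sigma_\eta(\theta^3)\ge(3/4)^2>1/2 .$$
Since $F_\eta\ge0$ for all $\eta$, we get $\|F_\nu-F\|\ge\nu([a^2,a])/2$.

Bands with $a>a_0$ lie in $[a_0^2,1)$, whose mass tends to $0$ under any schedule. So (c) implies (a). These bands meet $(0,a_0]$ only inside $[a_0^2,a_0]$, which gives the last claim. ∎

For polynomial programs this lower bound is attained (see Appendix B for the proof):

**Theorem 5.** *Let $M$ contain none of $\mathbf{fix}$, ${}^{-1}$, $\exp$ and $\log$, and let its distributions be log-concave. Suppose $\Theta$ is semialgebraic, $\lambda(\eta)=O(\eta^2)$ and $F$ is Hölder continuous. Then there are $\beta>0$, $c$ and $J$ such that, for each $\theta\in\Theta$,*
$$|F_\eta(\theta)-F(\theta)|\le c\,\eta^\beta$$
*for all $\eta$ outside a union of $J$ bands. Consequently there is $c'$ such that $\|F_\nu-F\|\le c'Q(\nu)$ for every $\nu$.*

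In this class the means (1) therefore have error $O(1/k)$. In terms of the smallest coefficient $\eta_{\min}$ in use, the worst case is slow, since $Q(\nu)\ge1/(1+\log_2\log_2(1/\eta_{\min}))$.

The slowness comes from averaging. For each $\theta$, at most $2J$ of the $4J+1$ coefficients $\eta^{2^j}$, $0\le j\le4J$, are exceptional. So the pointwise *median* of the corresponding objectives is uniformly within $c\eta^\beta$ of $F$. The median, however, does not come with an unbiased gradient estimator.

We finally show that Theorem 2 needs termination to be uniform.

*Example 3.* On $[-1,1]$ let $M\equiv\mathbf{if}\ \theta<0\ \mathbf{then}\ W\,\theta\,\theta\ \mathbf{else}\ 0$, where
$$W\equiv\mathbf{fix}\,f\,x.\,\lambda y.\ \mathbf{if}\ y<0\ \mathbf{then}\ \big(\mathbf{if}\ x+1<0\ \mathbf{then}\ 0\ \mathbf{else}\ f\,(2x)\,(y^3)\big)\ \mathbf{else}\ 1 .$$
The program always terminates and returns $0$. Its smoothed values lie in $[0,1]$.

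Take $\theta=-2^{-k}$ and $\eta=\eta_j$ with $\log_2(k+1)\le j\le k$. Then $\theta\le-2\eta$, so $W$ is entered with weight $1$. In calls $0,\dots,k$ we have $x+1\ge0$, so the branch returning $0$ has weight $0$. In call $k$ we have $y=-2^{-k3^k}\ge-\eta/2$, so that call returns $1$. If the unfolding stops earlier, $\bot$ also has value $1$. Thus $F_\eta(\theta)=1$, and the uniform error of (1) tends to $1$ for every choice of $N$.

A schedule tailored to the program still exists in such cases.

**Proposition 1.** *Let $\Theta$ be compact, and let $M$ terminate almost surely for each $\theta$ and satisfy (UI). If $F$ is continuous, then some finitely supported schedule satisfies $\|F_{\nu_k}-F\|\to0$.*

*Proof.* The continuous functions $F_{\eta_j}$ are uniformly bounded. They converge pointwise to $F$ by Corollary 1 and (UI), and hence weakly in $C(\Theta)$. By Mazur's lemma [12, Theorem 3.13], a weak limit is a norm limit of convex combinations. So some convex combination of the $F_{\eta_j}$ with $j\ge k$ is within $1/k$ of $F$. ∎

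## 7 Related Work

The language, the interpretation of conditionals as convex combinations and the notion of u.a.u. convergence come from [8]. The closest subsequent work is [14]. For a first-order language without recursion and with safe guards, it proves uniform convergence of gradients and analyses a descent method which decreases $\eta$ during the run. Neither paper covers the programs of Example 1.

Smoothing of discontinuous objectives and programs goes back at least to [16] and [4]. Shifting predicates by more than the smoothing width is not new either. DeGAS [11] does so for loop-free programs and proves convergence in distribution to a Gaussian-mixture semantics. Example 1 shows that, in our setting, a shift alone does not give uniformity in the parameters. Mollifying in $\theta$ [5] approximates every continuous objective uniformly, but it leaves the jumps in the sampled program, so the reparameterisation estimator remains biased.

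Explaining an inexact run as an exact run on a nearby input is the principle of backward error analysis, applied to geometric predicates in [7]. Widely separated tolerances for equalities and inequalities appear in [6]. The first step in our proof of Lemma 2 is the dimension-counting argument of [13] and [1]. Our unfolding is a form of symbolic execution, which [10] uses to study almost surely terminating programs.

## 8 Conclusion and Future Directions

With a one-sided sigmoid and a diffuse choice of accuracy coefficient, the typing hypothesis of the uniform convergence theorem of [8] can be replaced by continuity of the objective. No method with continuous approximants can require less. The result extends to uniformly terminating higher-order recursion, and one explicit schedule serves all such programs.

*Future Directions.* Our results are theoretical, and the coefficients in (1) soon become too small for floating-point arithmetic. Theorem 4 shows that this is unavoidable for complete schedules when all conditionals share one coefficient. Using different coefficients in different branches might combine completeness, unbiased gradients and a polynomial rate. It would also be useful to have static analyses for regularity, so that randomisation is used only where it is needed.

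## References

1. Amir, T., Gortler, S.J., Avni, I., Ravina, R., Dym, N.: Neural injective functions for multisets, measures and graphs via a finite witness theorem. In: NeurIPS (2023)
2. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
3. Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. **8**, 233–248 (2001)
4. Chaudhuri, S., Solar-Lezama, A.: Smooth interpretation. In: PLDI (2010)
5. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
6. Gabrielov, A., Vorobjov, N.: Approximation of definable sets by compact families, and upper bounds on homotopy and homology. J. London Math. Soc. **80**, 35–54 (2009)
7. Guibas, L., Salesin, D., Stolfi, J.: Epsilon geometry: building robust algorithms from imprecise computations. In: Symposium on Computational Geometry (1989)
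8. Khajwal, B., Ong, C.-H.L., Wagner, D.: Fast and correct gradient-based optimisation for probabilistic programming via smoothing. In: ESOP (2023). arXiv:2301.03415
9. Lee, W., Yu, H., Yang, H.: Reparameterization gradient for non-differentiable models. In: NeurIPS (2018)
10. Mak, C., Ong, C.-H.L., Paquet, H., Wagner, D.: Densities of almost surely terminating probabilistic programs are differentiable almost everywhere. In: ESOP (2021)
11. Randone, F., Doz, R., Tribastone, M., Bortolussi, L.: DeGAS: gradient-based optimization of probabilistic programs without sampling. arXiv:2601.15167 (2026)
12. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill (1991)
13. Sontag, E.D.: For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. **12**, 553–583 (2002)
14. Wagner, D., Khajwal, B., Ong, C.-H.L.: Diagonalisation SGD: fast & convergent SGD for non-differentiable models via reparameterisation and smoothing. In: AISTATS, PMLR **238**, 1801–1809 (2024)
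15. Wingate, D., Stuhlmüller, A., Goodman, N.D.: Lightweight implementations of probabilistic programming languages via transformational compilation. In: AISTATS (2011)
16. Zang, I.: Discontinuous optimization by smoothing. Math. Oper. Res. **6**, 140–152 (1981)

## A Supplementary Materials for Section 4

*Proof of Lemma 2.* Let $U=\{\theta\in\Pi:g(\theta,\cdot)\not\equiv0\}$, which is open. Let $s^1,\dots,s^{m+1}$ be independent copies of the seeds, and put
$$Y_i=\{\theta\in U:g(\theta,s^1)=\dots=g(\theta,s^i)=0\}.$$

*Step 1: almost surely $Y_{m+1}=\emptyset$.* We show that, almost surely, $Y_i$ is covered by countably many connected analytic submanifolds of $U$ of dimension $m-i$. For $i=m+1$ this means that it is empty. For $i=0$ take the components of $U$.

Given $s^1,\dots,s^i$ and such a cover, choose a point in each manifold. A non-zero analytic function on $\mathbb R^d$ vanishes only on a null set, and the seeds have a joint density. So for almost every $s^{i+1}$, the function $f=g(\cdot,s^{i+1})$ is non-zero at all the chosen points.

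On a manifold of dimension $0$, $f$ then has no zeros. On a connected manifold of positive dimension, each zero of $f$ has finite order. In a chart it therefore lies on one of the analytic hypersurfaces
$$\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\}.$$
Countably many charts, multi-indices and connected components give the required cover of $Y_{i+1}$.

The set of tuples with $Y_{m+1}\ne\emptyset$ is a projection of a $\sigma$-compact set, hence Borel. By Fubini's theorem it is null.

*Step 2: the uniform bound.* By Step 1, for almost every tuple the function $\sum_ig(\cdot,s^i)^2$ has zero set exactly $Z_g$ in $\Theta$. Any one such tuple provides $h_g$.

Let $A_K$ be the closed set of tuples for which
$$\max_{i}|g(\theta,s^i)|\ge D(\theta,Z_g)^K\qquad\text{for all }\theta\in\Theta.$$
These sets increase with $K$. Applying (Ł) to $\sum_ig(\cdot,s^i)^2$, and absorbing the factor $m+1$ into the exponent, shows that their union has probability $1$. Choose $K$ with $\mathbb P(A_K)\ge1-\delta^{m+1}$. For each fixed $\theta\in\Theta$, independence gives
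$$\mathbb P\big(|g(\theta,s)|<D(\theta,Z_g)^K\big)^{m+1}\le1-\mathbb P(A_K)\le\delta^{m+1}.\qquad∎$$

## B Supplementary Materials for Section 6

We use the Carbery–Wright inequality [3, Theorem 8]. There is an absolute constant $c_0$ such that, for log-concave $s$, every non-zero polynomial $p$ of degree at most $\ell$ (where $\ell\geq1$) satisfies
$$\mathbb P\big(|p(s)|\le t\,\mathbb E[p(s)^2]^{1/2}\big)\le c_0\,\ell\,t^{1/\ell}\qquad\text{for all }t>0.$$

*Proof of Theorem 5.* We make the proof of Theorem 1 quantitative. Implied constants do not depend on $\theta$ or $\eta$. Let $e$ be the expression of $M$, let $G=G(e)$, and let $\ell\geq 1$ bound the degrees in $G$.

The joint law of the seeds is log-concave and has finite moments. All exact and smoothed values are bounded by one polynomial in the seeds, so their second moments are uniformly bounded.

For $B=[-H,H]^d$ with $H\geq1$, the construction in Lemma 1 gives $C=O(H^r)$ for some $r\ge1$. Take $H=\eta^{-1/(2r)}$. Then $C(\eta^2+\lambda(\eta))=O(\eta^{3/2})$, and $\mathbb P(s\notin B)=O(\eta^{1/(2r)})$ by Markov's inequality.

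For $g\in G$, the polynomial $v_g(\theta)=\mathbb E[g(\theta,s)^2]$ has zero set $Z_g$ in $\Theta$. By (Ł) there is $K$ with $v_g(\theta)^{1/2}\ge D(\theta,Z_g)^K$ for all $g\in G$ and $\theta\in\Theta$. Let $L$ be given by Lemma 3. Choose $\eta_0>0$ so that every $\eta\le\eta_0$ satisfies
$$C(\eta^2+\lambda(\eta))\le\eta/2\qquad\text{and}\qquad(\eta^{1/(2K)}-\eta^2)^K\ge\sqrt\eta/2 .$$
As before, the coefficients which exceed $\eta_0$ or satisfy (3) lie in $J$ bands, with $J$ independent of $\theta$.

For any other $\eta$, take $\theta'$ from Lemma 3 with $t=\eta^2$. Each $g\in G$ either vanishes identically at $\theta'$ or satisfies $v_g(\theta')^{1/2}\ge\sqrt\eta/2$. In the latter case
$$\mathbb P(|g(\theta',s)|<3\eta)\le c_0\,\ell\,(6\sqrt\eta)^{1/\ell}.$$
So Corollary 1 applies outside an event of probability $O(\eta^{\beta_0})$, where $\beta_0=\min\{1/(2r),1/(2\ell)\}$. The Cauchy–Schwarz inequality gives $|F_\eta(\theta)-F(\theta')|=O(\eta^{\beta_0/2})$. Since $F$ is Hölder continuous and $|\theta-\theta'|\le\eta^2$, the first claim follows.

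For the second claim, the exceptional bands contribute $O(JQ(\nu))$ to $|F_\nu(\theta)-F(\theta)|$. The bands $[\eta_j^2,\eta_j]$, $j\ge0$, cover $(0,\frac12]$. So the remaining coefficients contribute at most
$$c\int\eta^\beta\,d\nu\le c\,Q(\nu)\sum_{j\ge0}2^{-\beta2^j}=O(Q(\nu)).\qquad∎$$
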